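\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{An exactly truthful-in-expectation mechanism for matroid-rank-sum
auctions using value queries and worst-case polynomial time}
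\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an exactly truthful-in-expectation mechanism for selling $m$ items to $n$ bidders whose valuations are weighted matroid rank sums or, more generally, monotone submodular functions with negative semidefinite discrete Hessians. Its expected welfare is at least $1-(1-1/n)^n-\epsilon$ times the optimum. Every run uses $\poly(m,n,1/\epsilon)$ value queries, arithmetic operations and biased coin flips. For the larger class and every fixed $n$, no algorithm with polynomially many value queries beats $1-(1-1/n)^n$ by a constant.
\end{abstract}

\section{Introduction}

This paper gives a mechanism for combinatorial auctions with matroid-rank-sum valuations that is exactly truthful in expectation (TIE), uses only value queries, and stops after polynomially many steps on every run. There are $m$ items and $n\ge2$ bidders. Bidder $i$ privately values each bundle $S$ at $v_i(S)$, and a {\em value query} reveals one such number. We seek disjoint bundles $S_1,\ldots,S_n$ with large welfare $\sum_i v_i(S_i)$, and denote the maximum by $\OPT$.

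Dughmi, Roughgarden and Yan \cite{DRY11} obtained a TIE $(1-1/e)$-approximation for matroid rank sums, and later extended it to sums of gross substitutes valuations \cite{DRY16}. Their mechanism runs in {\em expected} polynomial time and needs the exact expected values of lotteries. Dughmi, Roughgarden, Vondr\'ak and Yan \cite{DRVY11} showed that these expectations are \#P-hard to compute. Their main theorem gives a $(1-1/e-\epsilon)$-approximation for matroid rank sums with value queries, but truth-telling secures a bidder only a $1-\epsilon$ fraction of the best possible utility. A known way to remove such sampling errors is to use Bernoulli factories \cite{DHKN17,PN26}, whose number of samples is bounded in expectation but not in the worst case.

We improve the theorem of \cite{DRVY11} in two respects. We obtain exact truthfulness together with a worst-case time bound, which the mechanism of \cite{DRY11,DRY16} does not provide even with its stronger oracle. We also raise the ratio from $1-1/e-\epsilon$ to $\alpha_n-\epsilon$, where
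$$\alpha_n=1-(1-1/n)^n .$$
This matches the guarantee of Feldman, Naor and Schwartz \cite{FNS11} for $n$ submodular bidders without incentive constraints.

We first fix the solution concepts and the valuations.

\begin{definition}
A mechanism is {\em TIE} if, whatever the other reports are, each bidder maximizes expected value minus expected payment by reporting truthfully. An allocation rule is {\em maximal in distributional range (MIDR)} if, on every profile $v$, its output distribution has the largest expected $v$-welfare among its output distributions on all profiles.
\end{definition}

\begin{definition}
The {\em discrete Hessian} of $v:2^{[m]}\to\RR_+$ at $S$ is the matrix
$$H^v_S(j,k)=v(S\cup\{j,k\})-v(S\cup\{j\})-v(S\cup\{k\})+v(S),\qquad j,k\in[m].$$
The class $\cC$ consists of the monotone submodular $v$ with $v(\emptyset)=0$ and $H^v_S\preceq0$ for all $S$.
\end{definition}

The class $\cC$ is a convex cone. It contains the {\em weighted matroid rank sums}, that is, the nonnegative combinations of matroid rank functions \cite[Claim 4.5]{DRY11}. These include the coverage functions. It also contains the sums of monotone gross substitutes valuations treated in \cite{DRY16}.\footnote{For gross substitutes, $A=-H^v_S\ge0$ satisfies $A(j,k)\ge\min\{A(j,l),A(l,k)\}$ for distinct $j,k,l\notin S$ \cite{RGP02}. Monotonicity gives $A(j,j)\ge A(j,k)$. So for each $t>0$ the matrix $\one\{A(j,k)\ge t\}$ consists of disjoint all-ones diagonal blocks. Integrating over $t$ gives $A\succeq0$.} Some restriction is needed, since polynomially many value queries do not allow a constant-factor TIE mechanism for all submodular valuations \cite{DV11}.

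A {\em step} is a value query, an arithmetic operation or comparison, or a flip of a coin whose bias has been computed. Our main result is as follows.

\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1)$ there is an exactly TIE mechanism, with an exactly MIDR allocation rule, for combinatorial auctions with valuations and reports in $\cC$. Its expected welfare is at least $(\alpha_n-\epsilon)\OPT$, and every run takes at most $\poly(m,n,1/\epsilon)$ steps. Expected payments and expected truthful utilities are nonnegative.
\end{theorem}

For two bidders the ratio is $3/4-\epsilon$. For any $n$, taking $\epsilon=1/(20n)$ gives at least $1-1/e+1/(10n)$. The polynomial is large, and we do not try to optimize it.

The step bound does not depend on the precision of the values, and truthfulness holds among all real-valued reports in $\cC$. This is the source of the difficulty. On a known finite set of types, a strictly truthful perturbation can outweigh a tiny error, as in \cite{NST12}. Between arbitrarily close reports there is no such margin. If the values are $B$-bit rationals, all numbers used by our mechanism are rationals with $\poly(m,n,1/\epsilon,B)$ bits.

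Two lower bounds accompany the theorem. The first says that its ratio is optimal for every $n$.

\begin{theorem}
\label{thm:tight}
Fix $n\ge2$ and $\epsilon>0$. Any randomized algorithm, truthful or not, with expected welfare at least $(\alpha_n+\epsilon)\OPT$ on all profiles from $\cC$ makes $2^{\Omega(m)}$ value queries in the worst case.
\end{theorem}

We do not prove this for the subclass of matroid rank sums. There, the limit $1-1/e$ as $n\to\infty$ is known to be NP-hard to beat \cite{KLMM08}. The second bound says that a worst-case guarantee requires a change of allocation rule. Call the basic rule of \cite{DRY11}, before its numerical perturbation, the {\em Poisson rule}. It gives item $j$ to bidder $i$ with probability $1-e^{-x_{ij}}$, independently across items, where $\bx\ge0$ maximizes the resulting expected welfare subject to $\sum_i x_{ij}\le1$ for all $j$.

\begin{theorem}
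\label{thm:poisson}
Sampling exactly from the Poisson rule takes $2^{\Omega(m)}$ value queries in the worst case, even for two bidders with weighted matroid rank sums.
\end{theorem}

The proof of Theorem~\ref{thm:main} has two parts. Section~\ref{sec:point} constructs a fractional allocation that depends polynomially on the values and is almost stationary for a concave objective. Its residual gradient has an unbiased estimator that is exponentially small {\em on every run}, however unrepresentative the sampled bundles are. Section~\ref{sec:midr} turns the objective value at this point into an exactly convex function of the values, and samples an allocation from the gradient of that function. Section~\ref{sec:lower} proves the lower bounds.

Several ingredients are borrowed. Optimizing over the output of a rounding scheme, and the use of discrete Hessians, come from \cite{DRY11}. Our rounding rate, about $n\ln\frac n{n-1}$, is the stopping time used in \cite{FNS11}. The link between truthfulness and convex functions is classical \cite{R87}. A small lottery absorbs a signed residual in \cite{PN26} as well, there with the help of a Bernoulli factory. We also use two standard devices: a change of measure by a supermartingale (Doob's $h$-transform), and the expansion of a fixed point as a sum over trees. The central new step is Lemma~\ref{lem:pair}.

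\section{An Almost Stationary Fractional Allocation}
\label{sec:point}

We may assume that $1/\epsilon$ is an integer. ``Polynomially many'' refers to $m,n,1/\epsilon$. Unmarked norms are Euclidean norms for vectors and operator norms for multilinear maps. Set
$$d=nm,\qquad \beta=\frac{\epsilon}{8nd},\qquad c=\frac{\beta}{4m},\qquad L=6m,\qquad p=\frac{8n(2dL+3)}{\beta}.$$
Let $\ell$ be the largest integer with $(1-c)^\ell\ge(1-1/n)^n$, and let $\phi(t)=1-(1-ct)^\ell$. Then
\begin{equation}
\label{eq:ell}
c\ell\le n\ln\frac n{n-1}\le2,\qquad \phi(1)\ge\alpha_n-c .
\end{equation}

We view a profile as a vector $v\in\RR^{\cI}$, where $\cI=[n]\times2^{[m]}$ and $v_{(i,S)}=v_i(S)$. Put $N=|\cI|$. Let $\cD$ be the convex set of profiles from $\cC$ with $\sum_i v_i([m])=1$. Note that $\cD\subseteq[0,1]^{\cI}$.

\begin{definition}
Let $P=\{\by\in\RR_+^{[n]\times[m]}:\sum_i y_{ij}=1\ \forall j\}$. Let $P_0$ be the linear space parallel to $P$, and $\Pi$ the orthogonal projection onto $P_0$. Define
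$$\pi(\by)_{(i,S)}=\prod_{j\in S}\phi(y_{ij})\prod_{j\notin S}(1-\phi(y_{ij})),\qquad F_v(\by)=\langle\pi(\by),v\rangle,$$
$$R(\by)=\beta\sum_{i,j}\big(y_{ij}^2+(1-y_{ij})^p\big),\qquad f_v=F_v-R,\qquad q_v=\Pi\nabla f_v .$$
\end{definition}

Thus $F_v(\by)$ is the expected welfare when bidder $i$ receives each item $j$ independently with probability $\phi(y_{ij})$. The penalty $R$ supplies strong concavity and keeps us away from the boundary of $P$.

\begin{definition}
An {\em estimator} for a quantity $g(v)$ is a procedure that, for every $v\in\cD$, always stops within polynomially many steps and has an output with mean exactly $g(v)$. It is a {\em $C$-estimator} if its output always has norm at most $C$. For an array $(g_b)_{b\in\cI}$, a $C$-estimator instead outputs a pair $(\hat g,\hat b)$ with $\|\hat g\|\le C$ and $\E[\hat g\,\one\{\hat b=b\}]=g_b$ for every $b$.
\end{definition}

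Different calls to estimators always use independent randomness. We write $\partial_h$ for the derivative with respect to $v$ in direction $h\in\RR^{\cI}$. This section proves the following statement.

\begin{theorem}
\label{thm:point}
Let $\xi=\beta/(6N)$. There is a polynomial map $\bz$ from $\RR^{\cI}$ to the affine hull of $P$ such that, with $\br(v)=q_v(\bz(v))$, the following hold on $\cD$.
\begin{enumerate}
\item[(a)] $\bz$ has an estimator all of whose outputs lie in $P$, and $\|\br\|\le\xi$.
\item[(b)] The array $\theta_b=\langle\br,\partial\bz/\partial v_b\rangle$, $b\in\cI$, has a $\xi$-estimator.
\item[(c)] For every $h$, both $|\langle\partial_h\br,\partial_h\bz\rangle|$ and $|\langle\br,\partial_h^2\bz\rangle|$ are at most $\xi\|h\|_\infty^2$.
\end{enumerate}
\end{theorem}

The point $\bz$ will be the mean of a random walk plus a small correction. It is never computed.

\paragraph{Tickets.}
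Give each pair $(i,j)$ a set of $\ell$ {\em value tickets} and $p$ {\em penalty tickets}, for a total of $D=d(\ell+p)$. Let $\kappa(a)$ be the pair that owns ticket $a$. Put $c_a=c$ for value tickets and $c_a=1$ for penalty tickets. For $\by\in P$, we write $\tau\sim\by$ if $\tau\in\{0,1\}^D$ turns each ticket $a$ on independently with probability $c_ay_{\kappa(a)}$. If $\by$ has an estimator with outputs in $P$, we can sample $\tau\sim\by$ exactly by calling the estimator once per ticket.

Let $S_i(\tau)$ be the set of items $j$ for which some value ticket of $(i,j)$ is on, and let $\Phi(\tau)=\sum_i v_i(S_i(\tau))$. Then $F_v(\by)=\E_{\tau\sim\by}\Phi(\tau)$. For any function of $\tau$, let $\Delta_a$ denote its value with ticket $a$ on minus its value with $a$ off. Expectations are multilinear in the ticket probabilities. Hence $\nabla F_v(\by)=\E_{\tau\sim\by}G(\tau)$ and $\nabla^2F_v(\by)=\E_{\tau\sim\by}H(\tau)$, where
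$$G(\tau)_{ij}=c\sum_a\Delta_a\Phi(\tau),\qquad H(\tau)_{ij,i'j'}=c^2\sum_{a\ne a'}\Delta_a\Delta_{a'}\Phi(\tau).$$
Here $a$ ranges over the value tickets of $(i,j)$, and $a'$ over those of $(i',j')$.

For $\|\bg\|_\infty\le L$, define a random vector $Z(\bg)$ as follows. Choose $(i,j)$ uniformly, and return $\pm dL\,\mathbf e_{ij}$ with probability $(1\pm g_{ij}/L)/2$. Its mean is $\bg$. Its law is affine in $\bg$, so for a random $\bg$ the law of $Z(\bg)$ depends only on $\E\bg$.

The remaining parameters, all polynomially bounded along with their reciprocals, are
$$\Lambda=d(4+\beta p^2),\qquad\gamma=\frac\beta\Lambda,\qquad u=\frac{\gamma}{32D^2},\qquad\rho=\frac{\beta u}4,\qquad s=\frac{\rho}{12D\Lambda},$$
$$\Gamma=2dL+2\beta p+1,\qquad\eta=\frac{\beta s^2}{4d\Gamma^2},\qquad T=\Big\lceil\frac{d}{\eta\beta s^2}\Big\rceil .$$

\paragraph{Random Walk.}
\begin{itemize}
\item Start at $X_0=(1/n,\ldots,1/n)$.
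\item For $t=0,\ldots,2T-1$, draw $\tau\sim X_t$ and $Z_t=Z(G(\tau))$, and set
$$X_{t+1}=X_t+\eta\,\Pi\big(Z_t-\nabla R(X_t)\big)+\zeta_t .$$
The term $\zeta_t\in P_0$ rounds the coordinates of bidders $1,\ldots,n-1$ down to multiples of $\eta^2/(2d)$ and gives the remainders to bidder $n$. Thus $\|\zeta_t\|\le\eta^2$.
\item Return $X=X_t$ for a uniformly random $t\in\{T,\ldots,2T-1\}$.
\end{itemize}
We write $\bar\bx=\bar\bx(v)=\E X$.

\subsection{The analysis}

We start with bounds that hold for every setting of the tickets.

\begin{lemma}
\label{lem:hessian}
For $v\in\cD$ and every $\tau$, the entries of $G(\tau)$ lie in $[0,2]$. The matrix $H(\tau)$ is block diagonal with one $m\times m$ block per bidder, has entries in $[-4,0]$, and satisfies $H(\tau)\preceq\beta\,\Id$.
\end{lemma}

\begin{proof}
Each $\Delta_a\Phi$ is a marginal value, so it lies in $[0,1]$. If $a,a'$ belong to different bidders, then $\Delta_a\Delta_{a'}\Phi=0$. If they are distinct value tickets of $(i,j)$ and $(i,k)$, possibly with $j=k$, then
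$$\Delta_a\Delta_{a'}\Phi=H^{v_i}_{S'}(j,k)\in[-1,0],$$
where $S'$ is the bundle of $i$ with both tickets off. Since $c\ell\le2$, the bounds on the entries follow.

Compare block $i$ with $(c\ell)^2H^{v_i}_S\preceq0$, where $S=S_i(\tau)$. If $j,k\notin S$, every term of entry $(j,k)$ equals $H^{v_i}_S(j,k)$, and there are $\ell^2$ or $\ell^2-\ell$ terms. Suppose instead that $j\in S$; the case $k\in S$ is symmetric. Then $H^{v_i}_S(j,k)=0$. Fix a value ticket of $(i,j)$ that is on. A term vanishes unless this ticket is $a$ or $a'$, which leaves at most $2\ell$ terms. In all cases the two entries differ by at most $2c^2\ell\le4c$. So the blocks differ by at most $4cm=\beta$ in operator norm.
\end{proof}

The penalty has a similar representation. If $\tau_1,\ldots,\tau_p$ are the penalty tickets of a coordinate $y$, then $y^2+(1-y)^p$ and its first two derivatives are the means of
$$\tau_1\tau_2+\prod_{a\le p}(1-\tau_a),\qquad 2\tau_1-p\prod_{a\le p-1}(1-\tau_a),\qquad 2+p(p-1)\prod_{a\le p-2}(1-\tau_a).$$
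These lie in $[0,1]$, $[-p,2]$ and $[2,p^2]$, respectively. Together with Lemma~\ref{lem:hessian}, they give functions $\hat R(\tau)$, $Q(\tau)$, $J(\tau)$, computable in polynomially many steps, whose means under $\tau\sim\by$ are $R(\by)$, $q_v(\by)$ and the derivative $q_v'(\by):P_0\to P_0$. Here $Q(\tau)\in P_0$, the operator $J(\tau)$ is symmetric on $P_0$, and
\begin{equation}
\label{eq:sure}
0\le\hat R(\tau)\le\beta d,\qquad\|Q(\tau)\|\le\Lambda,\qquad-\Lambda\,\Id\preceq J(\tau)\preceq-\beta\,\Id .
\end{equation}
In particular, $f_v$ is concave on $P$ for $v\in\cD$.

\begin{lemma}
\label{lem:inside}
Whichever vectors $Z_t\in\{\pm dL\,\mathbf e_{ij}\}$ are drawn, $X_t$ lies in $P$, all its coordinates are at least $1/p$, and $\|X_{t+1}-X_t\|_\infty\le\eta\Gamma$.
\end{lemma}

\begin{proof}
We use induction on $t$. Let $\by=X_t$. We have $\|\nabla R(\by)\|_\infty\le\beta p$, and $\Pi$ at most doubles the $\ell_\infty$ norm. This bounds the step. It remains to show that a coordinate $y_{ij}<1/p+\eta\Gamma$ does not decrease.

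The function $\psi(y)=(1-y)^{p-1}$ is decreasing and $p$-Lipschitz, with $\psi(1/p)\ge1/3$ and $\psi(1/n)\le1/12$. All coordinates of item $j$ are at least $1/p$, and one of them is at least $1/n$. Also $\eta\Gamma\le u\le1/(8np)$. Therefore
$$\psi(y_{ij})-\frac1n\sum_k\psi(y_{kj})\ge\frac{\psi(1/p)-\psi(1/n)}n-p\eta\Gamma\ge\frac1{8n}.$$
It follows that $-(\Pi\nabla R(\by))_{ij}\ge\beta p/(8n)-2\beta\ge2dL+1$. Since $|(\Pi Z_t)_{ij}|\le2dL$, the coordinate increases by at least $\eta-\eta^2\ge0$.
\end{proof}

Two independent outputs of the walk are usually close, but they need not be close on every run. The next lemma reweights the pair so that large distances always come with small weights.

\begin{lemma}
\label{lem:pair}
For $v\in\cD$, a procedure that always stops within polynomially many steps outputs $(\omega,Y,Y')\in\RR_+\times P\times P$ with the following properties. On every run, $\omega\|Y'-Y\|\le2s$. For every function $\varphi$,
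$$\E[\omega\,\varphi(Y,Y')]=\E[\varphi(X,X')],$$
where $X,X'$ are independent outputs of the walk.
\end{lemma}

\begin{proof}
We first describe a way to simulate one move of two independent walks. Suppose they are at $\bx$ and $\bx'$, and let $\bd=\bx'-\bx$. A {\em sample} is a pair
$$\bg=G(\tau),\qquad\bg'=G(\tau)+H(\tau')\bd,$$
where $\tau\sim\bx$ and $\tau'\sim\bx+t\bd$ for a uniform $t\in[0,1]$. We need not generate $t$. It is equivalent to choose $k\in\{0,\ldots,D\}$ uniformly, and let a uniformly random set of $k$ tickets use $\bx'$ and the rest use $\bx$. Integrating the Hessian along the segment shows that $\E\bg=\nabla F_v(\bx)$ and $\E\bg'=\nabla F_v(\bx')$. By Lemma~\ref{lem:hessian}, every sample satisfies
\begin{equation}
\label{eq:sample}
\|\bg\|_\infty,\ \|\bg'\|_\infty\le2+4m\le L,\qquad\langle\bg'-\bg,\bd\rangle\le\beta\|\bd\|^2 .
\end{equation}
Draw two independent samples $(\bg_1,\bg_1')$ and $(\bg_2,\bg_2')$, and a uniform $\sigma\in\{1,2\}$. Move the first walk using $Z=Z(\bg_\sigma)$ and the second using $Z'=Z(\bg'_{3-\sigma})$. For either value of $\sigma$, the walks use different samples with the correct means. So the two moves are independent and have exactly the correct laws.

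Now condition on both samples. What remains is the choice of $(\sigma,Z,Z')$ among $8d^2$ outcomes, whose probabilities we can compute. Let $\E'$ denote expectation over this choice. Then
$$\E'[Z'-Z]=\tfrac12(\bg_1'-\bg_1)+\tfrac12(\bg_2'-\bg_2),$$
so $\E'\langle Z'-Z,\bd\rangle\le\beta\|\bd\|^2$ by \eqref{eq:sample}. We also have $\langle\nabla R(\bx')-\nabla R(\bx),\bd\rangle\ge2\beta\|\bd\|^2$, $\bd\in P_0$ and $\|\bd\|\le\sqrt d$. Let $\bd^+$ be the difference between the walks after the move. Expanding the square, and using Lemma~\ref{lem:inside} and the bound on the rounding terms, we get
$$\E'\|\bd^+\|^2\le(1-2\eta\beta)\|\bd\|^2+4\sqrt d\,\eta^2+4d\Gamma^2\eta^2\le\nu\|\bd\|^2+(1-\nu)s^2,$$
where $\nu=1-2\eta\beta$. Define $V_k(\bd)=\nu^k\|\bd\|^2+(2-\nu^k)s^2>0$. Then, {\em for every value of the two samples},
\begin{equation}
\label{eq:super}
\E'[V_{k-1}(\bd^+)]\le V_k(\bd).
\end{equation}

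The procedure is as follows. Draw the two stopping times, and run each walk separately until it has $T$ moves left. Make the last $T$ moves jointly. When $k$ moves are left, draw the two samples as above, but multiply the probability of each outcome $(\sigma,Z,Z')$ by $V_{k-1}(\bd^+)/V_k(\bd)$. By \eqref{eq:super}, the new probabilities sum to at most $1$. With the remaining probability, stop and output $(0,X_0,X_0)$. If all moves are completed, output the endpoints $Y,Y'$ and the weight
$$\omega=\frac{V_T(\bd_0)}{V_0(Y'-Y)},$$
where $\bd_0$ is the difference at the start of the joint phase.

The multipliers telescope, so each completed run has $1/\omega$ times its original probability. This proves the identity for $\varphi$. Finally, $\nu^T\le1/(2\eta\beta T)\le s^2/d$ gives $V_T(\bd_0)\le3s^2$, while $V_0(\bd)=\|\bd\|^2+s^2\ge2s\|\bd\|$. Hence $\omega\|Y'-Y\|\le2s$.
\end{proof}

\begin{lemma}
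\label{lem:residual}
The vector $q_v(\bar\bx)$ has a $\rho$-estimator with outputs in $P_0$.
\end{lemma}

\begin{proof}
We estimate $\E q_v(X)$ and $q_v(\bar\bx)-\E q_v(X)$ separately. Since $\E[X_{t+1}-X_t-\zeta_t]=\eta\,\E q_v(X_t)$, the first is the mean of
$$\frac1{\eta T}\Big(X_{2T}-X_T-\sum_{t=T}^{2T-1}\zeta_t\Big).$$
This vector always has norm at most $\sqrt d/(\eta T)+\eta\le2s\le2\rho/3$.

For the second, let $X^0,\ldots,X^D$ be independent outputs of the walk. Given these points, draw $\tau^k$ by letting ticket $a$ use $X^a$ if $a\le k$, and $X^0$ otherwise. Then $\E Q(\tau^0)=\E q_v(X)$ and $\E Q(\tau^D)=q_v(\bar\bx)$. Moreover,
$$\E Q(\tau^k)-\E Q(\tau^{k-1})=\E\big[c_k\,(X^k-X^0)_{\kappa(k)}\,\Delta_kQ(\tau^k)\big].$$
To estimate the right side, replace $(X^0,X^k)$ by the pair $(Y,Y')$ of Lemma~\ref{lem:pair}, draw everything else as before, and multiply by $\omega$. The result has norm at most $2s\cdot2\Lambda$. Summing over $k$ gives norm at most $4sD\Lambda=\rho/3$.
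\end{proof}

The bound $\rho$ is only inverse polynomial, so we correct $\bar\bx$. By multilinearity in the ticket probabilities, every $\bd\in P_0$ satisfies
\begin{equation}
\label{eq:taylor}
\bd+\frac1\Lambda q_v(\bar\bx+\bd)=\sum_{k=0}^DA_k[\bd,\ldots,\bd].
\end{equation}
The $k$-linear maps $A_k:P_0^k\to P_0$ are $A_0=q_v(\bar\bx)/\Lambda$, $A_1=\Id+q_v'(\bar\bx)/\Lambda$, and, for $k\ge2$,
$$A_k[\bd^1,\ldots,\bd^k]=\frac1\Lambda\sum_{a_1<\cdots<a_k}\E_{\tau\sim\bar\bx}\big[\Delta_{a_1}\cdots\Delta_{a_k}Q(\tau)\big]\prod_{i=1}^kc_{a_i}\delta^i_{\kappa(a_i)} .$$
Each $A_k$ has a $\mu_k$-estimator, where
$$\mu_0=\gamma u/4,\qquad\mu_1=1-\gamma,\qquad\mu_k=(2D)^k\quad(k\ge2).$$
For $k=0$ this is Lemma~\ref{lem:residual}. For $k=1$, use $\Id+J(\tau)/\Lambda$ with $\tau\sim\bar\bx$, and apply \eqref{eq:sure}. For $k\ge2$, draw $\tau\sim\bar\bx$, a uniform set of $k$ tickets, and one of the $2^k$ signed terms of the iterated difference, and multiply by $2^k\binom Dk$. The output is a vector times a product of $k$ coordinates, and we store it in that form.

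Consider ordered rooted trees in which each node has at most $D$ children. Let $|t|$ be the number of nodes of a tree $t$. If its root has subtrees $t_1,\ldots,t_k$, where $k\ge0$, define
$$\val(t)=A_k[\val(t_1),\ldots,\val(t_k)],\qquad\wt(t)=\mu_k\prod_{i=1}^k\wt(t_i).$$
For a polynomially bounded integer $K$, chosen below, we set
$$\bz=\bar\bx+\sum_{|t|\le K}\val(t).$$
Let $\cT$ be the set of trees with more than $K$ nodes in which each subtree of the root has at most $K$ nodes. These trees have at most $DK+1$ nodes. Put $\lambda=1+\gamma/2$.

\begin{lemma}
\label{lem:trees}
We have
$$\br=\Lambda\sum_{t\in\cT}\val(t),\qquad\sum_{|t|\le K}\wt(t)\le u,\qquad\Lambda\sum_{t\in\cT}\wt(t)\le\lambda^{-K}.$$
Moreover, $\bz$ has an estimator with outputs in $P$, and $\br$ has a $\lambda^{-K}$-estimator.
\end{lemma}

\begin{proof}
Substitute $\bd=\sum_{|t|\le K}\val(t)$ in \eqref{eq:taylor}. The right side becomes the sum of $\val(t)$ over all trees whose root subtrees have at most $K$ nodes each. Subtracting $\bd$ gives the formula for $\br$.

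Since $2Du\le1/2$,
$$\lambda\sum_k\mu_ku^k\le\lambda\Big(\frac{\gamma u}4+(1-\gamma)u+8D^2u^2\Big)=\lambda\Big(1-\frac\gamma2\Big)u\le u .$$
By induction on the maximum height, $\sum_t\lambda^{|t|}\wt(t)\le u$. As $\Lambda u\le1$, both weight bounds follow.

Using an independent estimator at each node gives a $\wt(t)$-estimator for $\val(t)$. To estimate either sum of values, draw a tree from its family with probability proportional to $\wt(t)$, estimate $\val(t)/\wt(t)$, and multiply by the total weight of the family. The output has norm at most that total weight. The tree can be drawn in polynomially many steps: tabulate by dynamic programming the total weight of sequences of $k$ trees, each with at most $K$ nodes and with a given total size, and then sample from the root down.

Finally, $u\le1/p$. By Lemma~\ref{lem:inside}, adding to $X$ a vector of $P_0$ with norm at most $u$ gives a point of $P$.
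\end{proof}

It remains to control the dependence on $v$.

\begin{lemma}
\label{lem:derivative}
Let $g$ be $\bar\bx$ or one of the maps $A_k/\mu_k$. Then $g$ is a polynomial in $v$. There is a polynomially bounded $C\ge1$, independent of $k$ and $K$, such that on $\cD$ the array $(\partial g/\partial v_b)_b$ has a $C$-estimator and $\|\partial_h^2g\|\le C\|h\|_\infty^2$.
\end{lemma}

\begin{proof}
A {\em coin procedure} accesses $v\in[0,1]^{\cI}$ only by choosing an index $b$ and flipping a coin of bias $v_b$. Suppose it makes exactly $j$ such flips, padding if necessary, and its output has norm at most $M$. Its mean $g$ is a sum over transcripts, and each term is a constant times $j$ factors of the form $v_b$ or $1-v_b$. So $g$ is a polynomial.

The product rule gives a $2jM$-estimator for its array of derivatives. Choose one flip uniformly and replace it by a fair coin. Multiply the output by $2j$ on heads and by $-2j$ on tails, and report the index $\hat b$ of that flip. Multiplying further by $h_{\hat b}$ gives a coin procedure for $\partial_hg$. Repeating the argument yields $\|\partial_h^2g\|\le4j^2M\|h\|_\infty^2$.

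Each $g$ in the statement is the mean of a coin procedure with polynomially bounded $j$ and $M$. Indeed, $G(\tau)$, $Q(\tau)$ and $J(\tau)$ are affine in $v$, with polynomially many terms and polynomially bounded coefficients. Replacing each value by a coin flip preserves their means. The entries of $G$ stay in $[-2,2]$, so the law of the walk is unchanged. This handles $\bar\bx$ and the sampling of $\tau\sim\bar\bx$. For $A_k/\mu_k$ with $k\ge1$, make the same replacement in the estimators above. For $A_0/\mu_0$, make it in $Q(\tau)/(\Lambda\mu_0)$ with $\tau\sim\bar\bx$, noting that $1/\mu_0$ is polynomially bounded.
\end{proof}

These coin procedures define $\bar\bx$ and the $A_k$ on all of $[0,1]^{\cI}$. Identity \eqref{eq:taylor} and the formula for $\br$ hold there, so they are identities of polynomials in $v$ and may be differentiated.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
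The vector $\val(t)/\wt(t)$ is multilinear in $|t|$ maps $A_k/\mu_k$, each of which has a $1$-estimator. By the product rule, its array of derivatives has a $|t|C$-estimator: choose a node uniformly, use Lemma~\ref{lem:derivative} there and the $1$-estimators elsewhere, and multiply by $|t|$. Likewise, its second derivative in direction $h$ has norm at most $|t|^2C^2\|h\|_\infty^2$.

Now sum over trees as in Lemma~\ref{lem:trees}. For the derivatives of $\bz$, choose between $\bar\bx$ and the sum over trees with a fair coin, and double the output. This gives a $2KC$-estimator for the array $(\partial\bz/\partial v_b)_b$. We also get
$$\|\partial_h\bz\|\le2KC\|h\|_\infty,\qquad\|\partial_h^2\bz\|\le2K^2C^2\|h\|_\infty^2,\qquad\|\partial_h\br\|\le(DK+1)C\lambda^{-K}\|h\|_\infty .$$
Choose $K$ so that $2K^2C^3(DK+1)\lambda^{-K}\le\xi$. Some $K=O\big(\gamma^{-1}\log\frac{DC}{\gamma\xi}\big)$ suffices, and this is polynomially bounded. Parts (a) and (c) now follow from Lemma~\ref{lem:trees} and the displayed bounds. For (b), take the inner product of independent outputs of the estimators for $\br$ and for $(\partial\bz/\partial v_b)_b$, keeping the index returned by the latter.
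\end{proof}

\section{From Almost Stationary to Exactly MIDR}
\label{sec:midr}

We now derive Theorem~\ref{thm:main}. Rounding $\bz(v)$ alone need not be MIDR, because $\bz(v)$ need not be an exact optimum. We therefore work with the polynomial
$$\Psi(v)=f_v(\bz(v))+\frac{\beta}{2N}\|v\|^2 .$$
The derivatives of $\bz$ lie in $P_0$, so the chain rule gives the slope and intercept of its tangent plane at $v$:
\begin{align*}
\nabla\Psi(v)&=\pi(\bz(v))+\theta(v)+\frac\beta Nv,\\
\iota(v):=\Psi(v)-\langle\nabla\Psi(v),v\rangle&=-R(\bz(v))-\langle\theta(v),v\rangle-\frac\beta{2N}\|v\|^2 .
\end{align*}
The mechanism realizes this tangent plane as the expected welfare of a lottery.

Let $(\hat\theta,\hat b)$ be an output of the estimator for $\theta$. With $\tau\sim\bz(v)$ and a uniform $b\in\cI$, the number
$$\hat\iota=-\hat R(\tau)-\hat\theta\,v_{\hat b}-\beta v_b^2/2$$
has mean $\iota(v)$. By \eqref{eq:sure} and $|\hat\theta|\le\xi$, we always have $0\le\hat\iota+2\beta d\le3\beta d$.

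\paragraph{Mechanism.}
\begin{enumerate}
\item If all bidders report zero for $[m]$, allocate nothing. Otherwise scale the reports by a common factor to get $v\in\cD$. Let $W=1+4\beta+3\beta nd$. Perform exactly one of steps 2, 3 and 4, with probabilities $1/W$, $4\beta/W$ and $3\beta nd/W$.

\item For each item $j$, draw fresh outputs $Y^1,\ldots,Y^\ell\in P$ of the estimator for $\bz(v)$. Give $j$ to bidder $i$ with probability $1-\prod_{k=1}^\ell(1-cY^k_{ij})$.

\item Draw $(\hat\theta,\hat b)$ and an independent uniform $b=(i,S)\in\cI$. Give $S$ to bidder $i$ with probability
$$\frac{1+v_b}4+\frac{N\hat\theta}{4\beta}\,\one\{b=\hat b\}.$$

\item Draw $\hat\iota$ and a uniform bidder. Give that bidder all items with probability $(\hat\iota+2\beta d)/(3\beta d)$.

\item Let $(S_1,\ldots,S_n)$ be the resulting allocation; all other items stay unsold. For each $i$, simulate steps 1--4 again with the report of $i$ replaced by zero, obtaining $(S'_1,\ldots,S'_n)$. Charge $i$ the amount $\sum_{k\ne i}\big(v_k(S'_k)-v_k(S_k)\big)$, computed with the unscaled reports.
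\end{enumerate}

\begin{lemma}
\label{lem:feasible}
Steps 2--4 use valid probabilities on every run. In step 2, bidder $i$ receives $S$ with probability exactly $\pi(\bz(v))_{(i,S)}$.
\end{lemma}

\begin{proof}
Each $Y\in P$ satisfies $\prod_i(1-cY_{ij})\ge1-c$. By the AM--GM inequality and the choice of $\ell$,
$$\sum_i\prod_k(1-cY^k_{ij})\ge n\Big(\prod_k\prod_i(1-cY^k_{ij})\Big)^{1/n}\ge n(1-c)^{\ell/n}\ge n-1 .$$
So the probabilities for item $j$ in step 2 sum to at most $1$. The $Y^k$ are independent with mean $\bz(v)$. Hence $j$ goes to $i$ with probability $\phi(z_{ij})$, independently across items.

In step 3, the first term lies in $[1/4,1/2]$ and the second has absolute value at most $1/24$. Step 4 is valid by the bounds on $\hat\iota$.
\end{proof}

\begin{lemma}
\label{lem:convex}
For all $v,w\in\cD$,
$$\Psi(w)\ge\iota(v)+\langle\nabla\Psi(v),w\rangle+\frac\beta{4N}\|w-v\|_\infty^2 .$$
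\end{lemma}

\begin{proof}
Let $h=w-v$, and differentiate at any point of the segment from $v$ to $w$. Write $f$ for the objective at that point. The first derivative of $f_v(\bz(v))$ in direction $h$ is $F_h(\bz)+\langle\br,\partial_h\bz\rangle$. We also have
$$\partial_h\br=\Pi\big(\nabla F_h(\bz)+\nabla^2f(\bz)\,\partial_h\bz\big).$$
Differentiating again, and using this identity to eliminate $\nabla F_h$, we obtain
$$\partial_h^2\Psi=-\langle\partial_h\bz,\nabla^2f(\bz)\,\partial_h\bz\rangle+2\langle\partial_h\br,\partial_h\bz\rangle+\langle\br,\partial_h^2\bz\rangle+\frac\beta N\|h\|^2 .$$
The segment lies in $\cD$, so $\bz\in P$ and the first term is nonnegative by \eqref{eq:sure}. By Theorem~\ref{thm:point}(c),
$$\partial_h^2\Psi\ge\Big(\frac\beta N-3\xi\Big)\|h\|_\infty^2=\frac\beta{2N}\|h\|_\infty^2 .$$
Taylor's theorem gives the claim.
\end{proof}

Let $\SW(w;v)$ be the expected welfare, measured by the profile $w$, of the allocation made on reports $v$.

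\begin{lemma}
\label{lem:midr}
The allocation rule is MIDR. For $v,w\in\cD$, moreover,
$$\SW(w;w)-\SW(w;v)\ge\frac{\beta}{4NW}\|w-v\|_\infty^2 .$$
\end{lemma}

\begin{proof}
Let $v,w\in\cD$. Adding the contributions of steps 2, 3 and 4, and using $\sum_iw_i([m])=1$, we get
\begin{align*}
W\cdot\SW(w;v)&=\langle\pi(\bz(v)),w\rangle+\sum_{b\in\cI}\Big(\frac{\beta(1+v_b)}N+\theta_b(v)\Big)w_b+\iota(v)+2\beta d\\
&=\iota(v)+\langle\nabla\Psi(v),w\rangle+\frac\beta N\sum_{b\in\cI}w_b+2\beta d .
\end{align*}
The last two terms do not depend on $v$, and the first two sum to $\Psi(w)$ when $v=w$. So the inequality follows from Lemma~\ref{lem:convex}.

The allocation is unchanged when all reports are scaled by a common positive factor. Hence $\SW(w;w)\ge\SW(w;v)$ for all nonzero profiles from $\cC$. If $v$ or $w$ is zero, then $\SW(w;v)=0$ and the same conclusion holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
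{\em Incentives.} This is the usual VCG argument. Fix reports $v$ and a bidder $i$ with true valuation $w_i$. Put $w=(w_i,v_{-i})$ and $v^0=(0,v_{-i})$. The bidder's expected utility is $\SW(w;v)-\SW(v^0;v^0)$. By Lemma~\ref{lem:midr}, it is maximized at $v_i=w_i$. It is then nonnegative, because $\SW(w;w)\ge\SW(w;v^0)\ge\SW(v^0;v^0)$. The expected payment is $\SW(v^0;v^0)-\SW(v^0;v)\ge0$.

{\em Welfare.} Let $v\in\cD$, so that $\OPT\ge1/n$. Let $\by\in P$ be the indicator vector of an optimal allocation that assigns all items. By submodularity, keeping each item of a bundle with probability $\phi(1)$ retains at least a $\phi(1)$ fraction of its value in expectation. So \eqref{eq:ell} gives $F_v(\by)\ge(\alpha_n-c)\OPT$. By concavity and Theorem~\ref{thm:point}(a),
$$F_v(\bz)\ge f_v(\bz)\ge f_v(\by)-\xi\sqrt d\ge F_v(\by)-2\beta d\ge(\alpha_n-c-2\beta nd)\OPT .$$
Step 2 is performed with probability $1/W\ge1-4\beta nd$, and the other steps give nonnegative welfare. The ratio is therefore at least $\alpha_n-7\beta nd=\alpha_n-7\epsilon/8$.

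{\em Running time.} The mechanism makes polynomially many calls to estimators, each of which always stops within polynomially many steps. For rational values, bit lengths are polynomial as well. The states of the walk are rounded, and the probabilities and weights in Lemma~\ref{lem:pair} are computed directly from these states and the oracle answers. Bit lengths grow additively over the nodes of a tree. The tabulated tree weights have as a common denominator the $(DK+1)$-st power of a common denominator of the $\mu_k$.
\end{proof}

If the values are promised to be integers in $[0,2^B]$ for a known $B$, fair coins suffice. Distinct normalized profiles then differ by at least $(n2^B)^{-2}$ in some coordinate, so the margin in Lemma~\ref{lem:midr} is at least $\beta(n2^B)^{-4}/(4NW)$. Truncate every coin bias to polynomially many bits, so that each output distribution changes by less than half of this margin in total variation. The rule stays exactly MIDR on this domain, and the ratio drops by less than $\epsilon/8$. The mechanism then runs in worst-case time $\poly(m,n,1/\epsilon,B)$ on an ordinary probabilistic Turing machine with value oracles.

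\section{Lower Bounds for Value Queries}
\label{sec:lower}

Apart from $n$, $m$, $\alpha_n$ and $\cC$, the notation in this section is local. The first proof is the symmetry-gap argument of \cite{MSV08,V09}. What has to be added is that the hard valuations can be chosen in $\cC$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By adding worthless items, we may assume that $m=nk$. Split the items into parts $A_1,\ldots,A_n$ of size $k$, and let $x_a(S)=|S\cap A_a|/k$. For $\bx\in[0,1]^n$, let $\mu$ be the mean of its coordinates and let $t(\bx)=\|\bx-\mu\one\|$. We regard functions of $\bx$ as set functions through $\bx(S)$. Define
$$g_1(\bx)=1-\prod_a(1-x_a),\qquad g_0(\bx)=1-(1-\mu)^n .$$
Each is the probability that $S$ contains at least one of $n$ independent random items. For $g_1$ one item is drawn from each part, and for $g_0$ all are drawn from $[m]$. So both are coverage functions and belong to $\cC$. Their difference $\Delta=g_1-g_0$ vanishes with its gradient where $t=0$. Hence $|\Delta|=O(t^2)$ and $\|\nabla\Delta\|=O(t)$. All $O(\cdot)$ constants in this proof depend only on $n$.

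For every $\sigma>0$ there are $\delta>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ with
$$\chi=0\text{ on }[0,\delta],\qquad\chi=1\text{ on }[1/2,\infty),\qquad|\chi'(t)|\le\sigma/t,\qquad|\chi''(t)|\le\sigma/t^2 .$$
To construct it, apply a fixed smooth step from $0$ to $1$ on $[0,1]$ to the argument $1+\ln(2t)/M$, with $M$ large. Let $\zeta=\epsilon/3$, and set
$$g=g_0+\chi(t)\Delta,\qquad h=3\mu-\mu^2,\qquad v=g+\zeta h .$$

We claim that $v\in\cC$ if $\sigma$ is small enough and then $m$ is large enough. Clearly $v(\emptyset)=0$. Fix $S$, let $\chi_S=\chi(t(\bx(S)))$, and let $g^S=(1-\chi_S)g_0+\chi_Sg_1\in\cC$. Then $g-g^S=(\chi(t)-\chi_S)\Delta$. Where $t>0$, we have $\|\nabla t\|\le1$ and $\|\nabla^2t\|\le1/t$. So the gradient and Hessian of $g-g^S$ at $\bx(S)$ are $O(\sigma)$. Its derivatives up to order three are bounded on the cube, independently of $S$ and $m$. For large $m$, the marginal values of $g$ and $g^S$ at $S$ therefore differ by $O(\sigma/m)$, and the off-diagonal entries of their discrete Hessians at $S$ differ by $O(\sigma/m^2)$. In operator norm, these Hessians differ by $O(\sigma/m)$.

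Rows and columns indexed by $S$ vanish in every discrete Hessian at $S$. On the other items, $h$ has marginal values at least $1/m$ and off-diagonal Hessian entries $-2/m^2$. Its discrete Hessian there is at most $-(1/m-2/m^2)\Id$. For $\sigma$ sufficiently small compared with $\zeta$, the term $\zeta h$ outweighs all three errors. So $v$ is monotone and submodular, and $H^v_S\preceq0$. This proves the claim.

Give all bidders the valuation $v$, with a uniformly random partition. Since $t(\bx(A_a))\ge1/2$, we have $v(A_a)\ge1$, and thus $\OPT\ge n$. Whenever $t(\bx(S))\le\delta$, the value $v(S)$ agrees with $v^0=g_0+\zeta h\in\cC$, which does not depend on the partition. For a fixed $S$, Hoeffding's inequality shows that $t(\bx(S))>\delta$ has probability at most $2ne^{-2k\delta^2/n}=2^{-\Omega(m)}$.

Fix the coins of an algorithm that makes at most $q$ queries, and run it on $v^0$. Except with probability $(q+n)2^{-\Omega(m)}$, all its queries and output bundles have $t\le\delta$. In that case it behaves identically on $v$. Since $g_0$ is increasing and concave in $\mu$, and $h\le2$, its welfare is then at most $n(\alpha_n+2\zeta)$. Its expected ratio is therefore at most $\alpha_n+2\epsilon/3+(q+n)2^{-\Omega(m)}$. This forces $q=2^{\Omega(m)}$.
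\end{proof}

The second proof uses the paving matroids that \cite{DRVY11} used to show the hardness of evaluating lotteries.

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $m=4k$ and split the items into pairs. A {\em candidate} is a union of $k$ pairs that contains item $1$. There are $\binom{2k-1}{k-1}=2^{\Omega(m)}$ candidates, and any two share at most $2k-2$ items. Hence, for any family $\cF$ of candidates,
$$v_1(S)=\min\{|S|,2k\}-\one\{S\in\cF\}$$
is the rank function of a paving matroid. Let $v_2(S)=a\cdot\one\{1\in S\}$, for a number $a>0$ chosen below.

The objective of the Poisson rule is strictly increasing in each $x_{1j}$, so the rule sets $x_{1j}=1$ for $j\ne1$. The expected marginal value of item $1$ to bidder $1$ is then
$$\mu_{\cF}=\mu_\emptyset-|\cF|\,\delta>0,\qquad\text{where }\delta=(1-1/e)^{2k-1}e^{-2k}.$$
The rule maximizes $\mu_{\cF}(1-e^{-x_{11}})+a(1-e^{-x_{21}})$ subject to $x_{11}+x_{21}=1$. Thus $x_{21}>0$ if and only if $ea>\mu_{\cF}$. Let $\cF^*$ be the family of all candidates, and choose a rational $a$ with $\mu_{\cF^*}<ea<\mu_{\cF^*}+\delta$. Bidder $2$ then receives item $1$ with positive probability if and only if $\cF=\cF^*$.

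Suppose an exact sampler always makes fewer queries than there are candidates. Then there is a candidate $S$ such that, on input $\cF^*$, with positive probability the sampler gives item $1$ to bidder $2$ without querying $v_1(S)$. The same runs occur on input $\cF^*\setminus\{S\}$, where this outcome must have probability zero. This is a contradiction.
\end{proof}

\end{document}
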